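# Subexponential Time Learnability of Unambiguous Linear Languages with a Center Marker

Claude

*Autonomous unpublished manuscript*

We show that unambiguous linear languages with a center marker, which are the relations accepted by unambiguous two-tape automata, are PAC learnable with membership queries under every distribution. For a grammar with $n$ nonterminals and examples of length at most $\ell$, the time complexity is
$$(n\ell|\Sigma|)^{2^{O(\sqrt{\log \ell})}}\cdot \mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$
For grammars of polynomial size, the first factor is $2^{\ell^{o(1)}}$. We assume no determinism. The learner receives no representative sample and no information on the order in which the two sides of a word are generated. Unambiguity appears to be necessary: the same bound for grammars with two derivations per word would break every subexponentially secure pseudorandom function in $\mathrm{NC}^1$.

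## 1. Introduction

This paper studies the learning of linear grammars which are nondeterministic and whose order of generation is hidden.

Tajima, Kotani and Terada [12] gave polynomial time algorithms for mode selective linear grammars, using random examples, membership queries and some additional information. In such a grammar, the current nonterminal and the two ends of the remaining word select the rule. Consequently, membership queries in one context reveal the language of one nonterminal. Determinism is also assumed in Yokomori's algorithm for two-tape automata [14].

Other positive results assume that the order of generation is known. It is fixed for even linear grammars [13], and the teacher supplies it in learning from structural data [9]. For a fixed order, linear algebra can replace determinism [3]. When the order is hidden as well, the answer to a query is a sum over exponentially many orders, and the matrices needed for linear algebra cannot be observed. Bailly, Carreras and Quattoni [2] approached this difficulty by a convex relaxation of rank minimization. We know of no earlier distribution-free bound of the form $2^{o(\ell)}$ for unambiguous two-tape automata of polynomial size.

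We prove the time bound of the abstract in two settings.

(1) The target is generated by an unambiguous linear grammar whose last rule writes a marker $\#$. The learner uses ordinary examples and ordinary membership queries (Theorem 11).

(2) The target is generated by an arbitrary unambiguous linear grammar. Examples are ordinary words, but a membership query also specifies the position at which the derivation ends (Corollary 12).

The algorithm fixes a number of words to the left of the marker. For each of them it guesses a one-tape automaton for the right side, and it tests these automata on concatenations of a few basis words. The automata which pass may still be wrong on many untested words. Our main lemma, Theorem 8, shows that a matrix formed from them nevertheless has small rank. Hence a few of the automata explain the whole sample, and Occam's razor [4] applies. The view of one tape as a ring of coefficients for the other is due to Harju and Karhumäki [7].

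The result has three limitations. The time is not polynomial, the queries must locate the center, and the hypothesis is a program rather than a grammar. Thus it does not subsume the polynomial bounds of [12].

## 2. Preliminaries

A *linear grammar* has rules of the forms $A\to aBb$, $A\to aB$, $A\to Bb$ and $A\to a$. It is *unambiguous* if every word has at most one derivation. For a word $u$, we write $u^{\mathrm{rev}}$ for its reversal, $u_c$ for its $c$-th letter, $u_{\le c}$ for its first $c$ letters, $u_{>c}$ for the rest, and $u[J]$ for its factor on an interval $J$ of positions. Logarithms have base 2.

A *membership query* asks whether a word belongs to the target language $L_t$. An *example* is a word drawn from an unknown distribution, together with its membership in $L_t$. A *PAC learner* outputs, with probability at least $1-\delta$, a hypothesis which is wrong on a set of probability at most $\varepsilon$. Our time bounds also bound the time needed to evaluate the hypothesis.

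Let $K=GF(2)$. A *multiplicity automaton* of dimension $d$ computes a function $u\mapsto\alpha\mu(u)\beta$, where $\mu:\Sigma^*\to K^{d\times d}$ is a monoid morphism, $\alpha$ is a row vector and $\beta$ is a column vector. We use two published results.

- **Learning of automata [3].** A function computed by a multiplicity automaton of dimension $d$ is exactly learnable from value queries and $O(d)$ equivalence queries. Every conjecture is a multiplicity automaton of dimension $O(d)$. The time is polynomial in $d$, $|\Sigma|$ and the length of the counterexamples.
- **Boosting [10].** Suppose that, under every distribution, a learner achieves error at most $1/4$ with probability at least $4/5$ in time $T$. Then there is a PAC learner with time $\mathrm{poly}(T,1/\varepsilon,\log(1/\delta))$. The construction changes only the distribution, so it also applies when membership queries are used.

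We write $K[V]$ for the space of formal linear combinations of a set $V$. Functions of words, and concatenation, are extended linearly to such combinations.

A function $T(y,v_1,\dots,v_k,z)$ has *rank at most $r$ at the cut $c$*, where $0\le c\le k$, if it is a sum of $r$ products
$$\varphi(y,v_1,\dots,v_c)\,\psi(v_{c+1},\dots,v_k,z).$$
For a function $T(y,u,z)$ of a word $u$ of fixed length, the $v_i$ are the letters of $u$ unless stated otherwise.

For a function $g$ on $\Sigma^m$, define a polynomial in commuting variables $\xi_{i,a}$ by
$$g[\xi]=\sum_{u\in\Sigma^m}g(u)\,\xi_{1,u_1}\cdots\xi_{m,u_m}.$$
Let $\chi(u)$ be the point whose $(i,a)$ coordinate is 1 if $u_i=a$ and 0 otherwise. Then $g[\chi(u)]=g(u)$. If an automaton $(\alpha,\mu,\beta)$ computes $g$, we can evaluate $g[\xi]$ efficiently as
$$\alpha\prod_{i=1}^m\Big(\sum_{a\in\Sigma}\xi_{i,a}\mu(a)\Big)\beta.$$

Throughout, $n$ bounds the number of nonterminals and $\ell\ge2$ bounds the length of examples. We put
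$$d=n\ell,\quad h=\lceil\sqrt{\log\ell}\,\rceil,\quad b=2^h,\quad r_j=(2bd)^{16^j},\quad R=9\ell d\,r_h.$$
Note that $b^h\ge\ell$. We call a quantity *moderate* if it is at most $(n\ell|\Sigma|)^{2^{O(\sqrt{\log\ell})}}$. The number $R$ is moderate. A moderate quantity raised to the power $O(bh)$ or $O(\log\ell)$ is again moderate.

## 3. Marked Linear Languages

### 3.1 Definitions and Properties

**Definition 1** A *marked linear grammar* has terminals $\Sigma\cup\{\#\}$, where $\#\notin\Sigma$, and rules of the forms
$$A\to aB,\qquad A\to Ba,\qquad A\to\#\qquad(a\in\Sigma).$$
For such a grammar $G$ and $x,u\in\Sigma^*$, let $f(x,u)\in K$ be the number of derivations of $x\#u^{\mathrm{rev}}$ modulo 2. The *parity language* of $G$ is $\{x\#u^{\mathrm{rev}}\mid f(x,u)=1\}$. □

A rule $A\to aBb$ can be split into two rules by a new nonterminal. If $G$ is unambiguous, its parity language is $L(G)$. We shall learn the parity language of every marked linear grammar.

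Marked unambiguous grammars can postpone a decision which a mode selective grammar has to make at once.

**Example 2** The language $\{a^ib\#a^i\mid i\ge1\}\cup\{a^ic\#a^{2i}\mid i\ge1\}$ has an unambiguous marked linear grammar. Suppose that a mode selective grammar generated it. For large $i$, the derivations of the two words would begin with the same long sequence of rules, since both ends of each word consist of $a$'s. This sequence contains a cycle $A\overset{*}{\Rightarrow}a^kAa^{k'}$ with $k+k'>0$. Repeating the cycle gives both $k'=k$ and $k'=2k$, a contradiction. □

The next definition contains all that we need to know about the target.

**Definition 3** A *cut system* of length $m$ consists of finite sets $Y,Z$ and the following data.

- For each $y\in Y$: a row vector $\alpha_y$, a morphism $\mu_y$ into $d\times d$ matrices, and a $d\times n$ matrix $\pi_y$.
- For each $z\in Z$: an $n\times d$ matrix $\iota_z$, a morphism $\nu_z$ into $d\times d$ matrices, and a column vector $\beta_z$.

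For $u\in\Sigma^m$ and $0\le c\le m$, let
$$H_c(y,u,z)=\alpha_y\mu_y(u_{\le c})\pi_y\cdot\iota_z\nu_z(u_{>c})\beta_z.$$
We write $H=\sum_cH_c$, and use $H_{\le c}$, $H_{>c}$ and so on for partial sums. □

Each $H_c$ has rank at most $n$ at the cut $c$. Reversing words, transposing matrices and exchanging $Y$ with $Z$ turns a cut system into a cut system.

**Lemma 4** If $|x|<\ell$, then $f(x,\cdot)$ is computed by a multiplicity automaton of dimension $d$. If $Y,Z$ are sets of words shorter than $\ell$ and the words in $Y$ are nonempty, then $H(y,u,z)=f(yz,u)$ is given by a cut system.

**Proof:** Let $M_a$ and $M'_a$ be the $n\times n$ incidence matrices of the rules $A\to aB$ and $A\to Ba$, respectively. Let $\alpha$ indicate the start symbol and let $\beta$ indicate the rules $A\to\#$. Then $f(x,u)$ is the sum, over all interleavings of $x$ and $u$, of the corresponding matrix product placed between $\alpha$ and $\beta$.

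For a word $x$, use blocks of size $n$ numbered $0,\dots,|x|$, padded with zeros to dimension $d$. Define the following matrices.

- The $(i,j)$ block of $\mu_x(a)$ is $M_{x_{i+1}}\cdots M_{x_j}M'_a$ if $i\le j$, and is zero otherwise.
- The matrix $\iota_x$ has the identity in block 0 and zeros elsewhere, and $\alpha_x=\alpha\iota_x$.
- Block $i$ of $\beta_x$ is $M_{x_{i+1}}\cdots M_{x_{|x|}}\beta$.
- Block $i$ of $\pi_x$ is $M_{x_{i+1}}\cdots M_{x_{|x|}}$ if $i<|x|$, and is zero otherwise.

Then $f(x,u)=\alpha_x\mu_x(u)\beta_x$. With $\nu_z=\mu_z$, the term $H_c(y,u,z)$ sums those interleavings of $yz$ and $u$ in which exactly $c$ letters of $u$ precede the last letter of $y$. □

### 3.2 Representative Sets of Words

The next notion plays the role of the representative samples of [12]. It refers only to the learner's conjecture, so the learner can compute it.

**Definition 5** Let $\hat\mu$ be a morphism from $\Sigma^*$ into square matrices, and fix $m$. For $W\subseteq\Sigma^*$, put $W_j=W\cap\Sigma^j$. A finite set $W$ is *representative* for $\hat\mu$ if

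- $W$ contains $\Sigma$ and is closed under taking factors, and
- $\hat\mu(W_j)$ and $\hat\mu(\Sigma^j)$ have the same linear span for every $j\le m$.

A *test word* is a word of length $m$ which is a concatenation of at most $bh+2$ words of $W$. □

We shall show that agreement with a cut system on the test words forces small rank. We need two lemmas. In both, scalars are taken from the algebraic closure of $K$, which we again denote by $K$. This extension does not change the rank of any matrix.

**Lemma 6** Let $T$ be a function on a finite product $Y\times V_1\times\cdots\times V_k\times Z$, and let $r,D\ge1$. Assume the following.

(a) $T=T_0+\cdots+T_k$, where $T_c$ has rank at most $r$ at the cut $c$.

(b) There are spaces $\mathcal A_y$ and $\mathcal B_z$ of functions on $V_1\times\cdots\times V_k$, each of dimension at most $D$, such that $T(y,\cdot,z)\in\mathcal A_y+\mathcal B_z$ for all $y,z$.

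Put $e=(k+1)r$. Then $T=T'+T''$, where $T'$ has rank at most $8De^5$ at the cut $0$, and $T''$ has rank at most $8De^5$ at the cut $k$.

**Proof:** Let $\mathcal M$ be the span of the $Y\times Z$ matrices $T(\cdot,v,\cdot)$, and let $q$ be the largest rank of a member of $\mathcal M$.

*Step 1: It suffices to prove $q\le8De^5$.* This is the argument of Flanders [6]. Choose bases in which some member is $M_0=\mathrm{diag}(I_q,0)$. Let $M\in\mathcal M$ and $i,j>q$. The minor of $\tau M_0+M$ on rows $1,\dots,q,i$ and columns $1,\dots,q,j$ vanishes for all $\tau$, and its coefficient of $\tau^q$ is $M_{ij}$. Thus every member is supported on the first $q$ rows and the first $q$ columns. This gives $T'$ and $T''$ of rank at most $q$.

To bound $q$, return to the original bases and restrict $Y$ and $Z$ to the indices of a nonsingular $q\times q$ submatrix of a member. From now on, $|Y|=|Z|=q$ and $\mathcal M$ has a nonsingular member. The dimension of $\mathcal M$ equals the dimension of the span of the functions $T(y,\cdot,z)$. By (b),
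$$\dim\mathcal M\le2qD.\tag{1}$$

Put $P_c=K[V_1\times\cdots\times V_c]$ and $Q_c=K[V_{c+1}\times\cdots\times V_k]$. Regard $T$ as a linear map $P_c\otimes Q_c\otimes K^Z\to K^Y$. By (a), there is a linear map $\kappa_c:Q_c\otimes K^Z\to K^r$ such that $T_c$ vanishes on $P_c\otimes\ker\kappa_c$. For a subspace $C\subseteq K^Z$, define subspaces of $Q_c\otimes C$ by
$$S_k=C,\qquad N_c=S_c\cap\ker\kappa_c,\qquad S_{c-1}=K[V_c]\otimes N_c.$$
They decrease when $C$ decreases. Since $N_0\subseteq P_c\otimes N_c$ for every $c$, we have $T(N_0)=0$.

*Step 2: For every $C$, there are subspaces $X_c\subseteq S_c$ of dimension at most $e$ such that*
$$S_c=X_c+N_c\quad(0\le c\le k),\tag{2}$$
$$X_{c-1}\subseteq K[V_c]\otimes X_c\quad(1\le c\le k).\tag{3}$$
The construction is an elimination in the spirit of Cohn's weak algorithm [5]. Start with all $X_c=0$, and establish (2) for $c=k,k-1,\dots,0$ in turn.

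Suppose that (2) holds for all indices greater than $c$. We claim that, for $j\ge c$ and a nonzero linear form $\varphi$ on $S_j$, we can add at most one vector to each of $X_j,\dots,X_k$ so that (3) is preserved and $\varphi$ becomes nonzero on $X_j$.

This is clear for $j=k$. For $j<k$, choose $v\in V_{j+1}$ such that $\varphi(v\otimes\cdot)$ is nonzero on $N_{j+1}$. By (2), there is a projection $\theta$ of $S_{j+1}$ onto $N_{j+1}$ whose kernel lies in $X_{j+1}$. Apply the claim for $j+1$ to the form $t\mapsto\varphi(v\otimes\theta t)$. We obtain $t\in X_{j+1}$ with $\varphi(v\otimes\theta t)\ne0$. Since $\theta t\in X_{j+1}\cap N_{j+1}$, we may add $v\otimes\theta t$ to $X_j$. This proves the claim.

While $X_c+N_c\ne S_c$, apply the claim to a nonzero form vanishing on $X_c+N_c$. This happens at most $r$ times for each $c$, because $\dim S_c/N_c\le r$. There are at most $e$ applications in total, which completes Step 2.

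By (3), $X_c\subseteq Q_c\otimes X_k$. Let $\Lambda_c\subseteq Q_c$ be the least subspace with $X_c\subseteq\Lambda_c\otimes X_k$. Expanding in a basis of $X_k$ gives
$$\dim\Lambda_c\le e^2,\qquad\Lambda_{c-1}\subseteq K[V_c]\otimes\Lambda_c.\tag{4}$$

*Step 3: Removing the cuts.* We maintain an index $i$ and subspaces $C\subseteq K^Z$ and $U\subseteq K^Y$ such that
$$T(P_i\otimes N_i)\subseteq U,\tag{5}$$
where $N_i$ is formed from the current $C$. Initially $i=0$, $C=K^Z$ and $U=0$. Let $\Delta$ be the dimension of the space of maps $C\to K^Y/U$ induced by $\mathcal M$. We only shrink $C$ and enlarge $U$, so $\Delta$ never increases.

Put $g=4De^4$. In each round, take the spaces of Step 2 for the current $C$, and let
$$U'=U+T(P_i\otimes S_i)=U+T(P_i\otimes X_i).$$
The equality follows from (2) and (5). There are two cases.

(i) Suppose $\dim U'/U\le g$. Replace $U$ by $U'$. If $i=k$, stop. Otherwise increase $i$ by one. Since $P_i\otimes S_i=P_{i+1}\otimes N_{i+1}$, condition (5) is preserved.

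(ii) Suppose $\dim U'/U>g$. Let $\mathcal M'\subseteq\mathcal M$ consist of the maps $T(w\otimes\cdot)$ with $w\in P_i\otimes\Lambda_i$. Modulo $U$, their images of $X_k$ span a space containing $U'/U$. As $X_k\subseteq C$ has dimension at most $e$, the maps $C\to K^Y/U$ induced by $\mathcal M'$ form a space of dimension greater than $g/e$. Replace $C$ by
$$C'=\{\lambda\in C\mid\kappa_c(\Lambda_c\otimes\lambda)=0\text{ for all }c\ge i\}.$$
This preserves (5) and lowers $\dim C$ by at most $(k+1)re^2=e^3$. For $\lambda\in C'$, descending induction with (4) gives $\Lambda_c\otimes\lambda\subseteq N_c$ for all $c\ge i$. Hence, by (5), every member of $\mathcal M'$ maps $C'$ into $U$. Thus $\Delta$ decreases by more than $g/e$.

By (1), case (ii) occurs at most $2qDe/g$ times. At termination, therefore,
$$\dim C\ge q-2qDe^4/g=q/2,\qquad\dim U\le(k+1)g\le4De^5.$$
Since $S_k=C$, every member of $\mathcal M$ then maps $C$ into $U$. One member is nonsingular, so $q/2\le4De^5$. □

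The bound in Lemma 6 is polynomial in the number $k$ of blocks. We can therefore apply the lemma on a tree of large degree and small height.

**Lemma 7** Let $W$ be a finite set of words closed under taking factors, and let $H$ be a cut system of length $m<\ell$. Suppose that there are vectors $\gamma_{y,z}$ such that
$$H(y,u,z)=\alpha_y\mu_y(u)\gamma_{y,z}\tag{6}$$
whenever $u\in\Sigma^m$ is a concatenation of at most $bh$ words of $W$. Then the matrix $H(y,u,z)$, with rows $(y,u)\in Y\times W_m$ and columns $z\in Z$, has rank at most $3dr_h$.

**Proof:** For $m=0$ the rank is at most $n$. Otherwise, divide the positions $1,\dots,m$ recursively into intervals. Since $b^h\ge m$, we can do this by a tree of height at most $h$, with at most $b$ children at each node and single positions at the leaves.

Let $I$ be a node. The positions outside $I$ are partitioned by the siblings of $I$ and the siblings of its ancestors. Placing a word of $W$ on each of these intervals gives a *left context* $p$ and a *right context* $s$ of $I$. For $v\in\Sigma^{|I|}$, put
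$$T^I\big((y,p),v,(s,z)\big)=\sum_{c\in I}H_c(y,pvs,z).$$

We claim the following for a node $I$ of height at most $j$. When $v$ is restricted to $W_{|I|}$, the function $T^I$ is a sum of two functions, one of rank at most $r_j$ at the cut before $v$, and one of rank at most $r_j$ at the cut after $v$.

*Base step:* At a leaf, $T^I$ has rank at most $n\le r_0$ at the cut after $v$.

*Induction step:* Let $I$ have children $I_1,\dots,I_k$ of height at most $j$. Consider words $v=v_1\cdots v_k$ with $v_i\in V_i=W_{|I_i|}$. We have
$$T^I\big((y,p),v,(s,z)\big)=\sum_{i=1}^kT^{I_i}\big((y,pv_1\cdots v_{i-1}),v_i,(v_{i+1}\cdots v_ks,z)\big).$$
By induction, condition (a) of Lemma 6 holds with $r=2r_j$.

The word $pvs$ is a concatenation of at most $(h-1)(b-1)+b\le bh$ words of $W$, so (6) applies to it. Fix $y,p,s,z$ and regard each term of (6) as a function of $v$.

- A term $H_c$ with $c<\min I$ is a linear combination of the entries of $\nu_z(v)$.
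- A term $H_c$ with $c>\max I$ is a linear combination of the entries of $\mu_y(v)$. So is the right-hand side of (6).

The remaining terms add up to $T^I$. Thus condition (b) holds with $D=d^2$. Since $(k+1)\cdot2r_j\le3br_j$, Lemma 6 gives two functions of rank at most
$$8d^2(3br_j)^5\le(2bd)^{11}r_j^5\le r_{j+1}.$$
Every word of $W_{|I|}$ has the form $v_1\cdots v_k$, because $W$ is closed under factors. This proves the claim.

Apply the claim at the root and add $H_0$. On $Y\times W_m\times Z$ we obtain
$$H(y,u,z)=\varphi(y)\cdot\psi(u,z)+H''(y,u,z),$$
where $\varphi(y)$ has dimension $2r_h$, and $H''$ has rank at most $r_h$ at the cut $m$. Choose at most $2r_h$ indices $y_i$ such that the vectors $\varphi(y_i)$ span all $\varphi(y)$.

Consider the linear combinations of columns which annihilate $H''$ and all rows $(y_i,u)$ of $H$. By (6), the rows with a fixed $y_i$ have rank at most $d$. Hence these combinations form a space of codimension at most $r_h+2dr_h\le3dr_h$. Each of them annihilates $\varphi(y_i)\cdot\psi(u,\cdot)$ for all $i$ and $u$, and therefore $\varphi(y)\cdot\psi(u,\cdot)$ for all $y$ and $u$. Thus it annihilates $H$. □

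We now return to $K=GF(2)$.

**Theorem 8** Let $H$ be a cut system of length $m<\ell$. For each $y,z$, let $\hat H(y,u,z)$ be a linear function of the matrix $\hat\mu(u)$, and let $W$ be representative for $\hat\mu$. Suppose that $\hat H(y,u,z)=H(y,u,z)$ for all $y,z$ and all test words $u$. Then the $Y\times Z$ matrix of polynomials $\hat H(y,\cdot,z)[\xi]$ has rank at most $R$ over $K(\xi)$.

**Proof:** Put $r=3dr_h$. Let $\mathcal N_j$ consist of those $w\in K[\Sigma^j]$ which satisfy $\hat\mu(w)=0$ and involve only concatenations of at most two words of $W$. We first prove two bounds for every $0\le c\le m$.

(A) The matrix $H_{\le c}(y,pw,z)$, with rows $(y,p)\in Y\times W_c$ and columns $(w,z)\in\mathcal N_{m-c}\times Z$, has rank at most $r$.

(B) The matrix $H_{\ge c}(y,ws,z)$, with rows $(y,w)\in Y\times\mathcal N_c$ and columns $(s,z)\in W_{m-c}\times Z$, has rank at most $r$.

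As a function of $p\in\Sigma^c$, the expression in (A) is a cut system of length $c$. Its column $(w,z)$ has the data $\iota_z$, $\nu_z$ and $\nu_z(w)\beta_z$. If $p$ is a concatenation of at most $bh$ words of $W$, then $pw$ is a combination of test words. Hence
$$H(y,pw,z)=\hat H(y,pw,z)=0.$$
So $H_{\le c}(y,pw,z)=-H_{>c}(y,pw,z)$. The right-hand side has the form $\alpha_y\mu_y(p)\gamma$, where $\gamma$ does not depend on $p$. Lemma 7 now gives (A). Reversal and transposition give (B).

For each word $v$ of length at most $m$, fix $\overline v\in K[W_{|v|}]$ with $\hat\mu(\overline v)=\hat\mu(v)$, taking $\overline v=v$ for the empty word. We omit $y,z$ from the notation. For $u\in\Sigma^m$, put
$$p_c=\overline{u_{\le c}},\qquad s_c=\overline{u_{>c}},\qquad F_c=H_{\le c}(p_cs_c).$$
Then $F_0=H_0(s_0)$ has rank at most $n$ at the cut 0, and
$$F_m=H(\overline u)=\hat H(\overline u)=\hat H(u).$$

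For $c\ge1$, let
$$w_c=p_c-p_{c-1}u_c\in\mathcal N_c,\qquad w'_c=u_cs_c-s_{c-1}\in\mathcal N_{m-c+1}.$$
We have $p_cs_c=p_{c-1}s_{c-1}+w_cs_c+p_{c-1}w'_c$ and $H(w_cs_c)=0$. Therefore
$$F_c-F_{c-1}=H_c(p_cs_c)-H_{\ge c}(w_cs_c)+H_{\le c-1}(p_{c-1}w'_c).$$

Here $p_c$ and $w_c$ depend only on $u_{\le c}$, while $s_c$ depends only on $u_{>c}$. So the first term has rank at most $n$ at the cut $c$, and the second has rank at most $r$ there by (B). Since $w'_c$ depends only on $u_{>c-1}$, the third term has rank at most $r$ at the cut $c-1$ by (A).

Summing over $c$, we write $\hat H$ on all of $\Sigma^m$ as a sum of at most $(3m+1)r\le R$ products $\varphi(y,u_{\le c})\psi(u_{>c},z)$. Multiply such a product by $\xi_{1,u_1}\cdots\xi_{m,u_m}$ and sum over $u$. The result is a polynomial indexed by $y$ times a polynomial indexed by $z$, which is a matrix of rank at most one over $K(\xi)$. □

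## 4. The Compression Algorithm

Given a sample $E$ of labeled words of length at most $\ell$, with $|E|\ge2$, we use membership queries to construct a short hypothesis consistent with $E$.

### 4.1 The Algorithm

Divide the examples of the form $x\#u^{\mathrm{rev}}$ into groups according to the pair $(|x|,|u|)$. There are at most $\ell^2$ groups, and we treat each separately. The hypothesis rejects a word which does not contain exactly one marker, or whose pair of lengths belongs to no group.

Fix a group of pairs $(x^i,u^i)\in\Sigma^{m'}\times\Sigma^m$. Let $\mathcal X$ be the set of words $x$ of length $m'$ which can be divided into at most $\lceil\log\ell\rceil+1$ intervals $J$, each satisfying $x[J]=x^i[J]$ for some $i$. Let $\mathbb F$ be the smallest finite field of characteristic 2 with
$$|\mathbb F|\ge10R\ell^4|E|^{\lceil\log\ell\rceil}.$$

The algorithm is shown in Fig. 1.

> **Algorithm 1** (for one group)
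>
> 1. For each $x\in\mathcal X$, start the learner of [3] on $f(x,\cdot)$. Answer its value queries by membership queries. Suspend it at its first equivalence query, and call its conjecture $\hat f_x$.
> 2. Let $\hat\mu$ be the direct sum of the morphisms of all current conjectures. Compute a representative set $W$ for $\hat\mu$.
> 3. Check $\hat f_x(u)=f(x,u)$ for every $x\in\mathcal X$ and every $u$ which is a test word or one of the $u^i$. If a check fails, give $u$ to the learner for $x$ as a counterexample, obtain its next conjecture, and return to step 2.
> 4. Choose $\omega\in\mathbb F^{m|\Sigma|}$ uniformly at random.
> 5. Call Build with empty $p,s$ and $J=\{1,\dots,m'\}$. Output $\mathbb F$, $\omega$ and the tree of calls with its stored automata.
>
> **Build**$(p,J,s)$
>
> 1. If $|J|\le1$, store $\hat f_{pas}$ for each distinct value $a$ of $x^i[J]$, and return.
> 2. Divide $J$ into halves $J_1,J_2$. Define the matrix $\Phi$ by
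> $$\Phi_{ij}=\hat f_{p\,x^i[J_1]\,x^j[J_2]\,s}[\xi].$$
> 3. Evaluate $\Phi$ at $\omega$, and find a nonsingular submatrix of maximum size, with row set $Y_0$ and column set $Z_0$. Store the automata of its entries.
> 4. For each $j\in Z_0$, make the *left call* Build$(p,J_1,x^j[J_2]s)$. For each $i\in Y_0$, make the *right call* Build$(p\,x^i[J_1],J_2,s)$.

**Fig. 1** The compression algorithm.

To evaluate the hypothesis on $x\#u^{\mathrm{rev}}$, take an indeterminate $\tau$ and substitute
$$\xi=\chi(u)+\tau(\omega-\chi(u)).\tag{7}$$
Assign a value in $\mathbb F(\tau)$ to every call, starting at the leaves.

- A leaf has the value $\hat f_{p\,x[J]\,s}[\xi]$ if this automaton was stored there, and 0 otherwise.
- An internal call has the value $\mathbf a\,\Phi[Y_0,Z_0]^{-1}\mathbf b$, where $\mathbf a$ is the row of values of its left calls and $\mathbf b$ is the column of values of its right calls. The value is 0 if $Y_0$ is empty.

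The inverse exists, since the matrix is nonsingular at $\tau=1$. The hypothesis accepts if the value at the root, in lowest terms, is defined and equal to 1 at $\tau=0$.

### 4.2 Correctness and Time Complexity

**Lemma 9** Algorithm 1 terminates, and every matrix $\Phi$ has rank at most $R$ over $K(\xi)$. With probability at least $9/10$, the hypothesis is consistent with all of $E$.

**Proof:** By Lemma 4, each learner receives $O(d)$ counterexamples. So the loop in steps 2 and 3 ends after $O(d|\mathcal X|)$ rounds.

At depth $j$ of the recursion, $p$ and $s$ together consist of $j$ factors of examples, each in its original position. An internal call has depth at most $\lceil\log\ell\rceil-1$. Hence every word indexing an entry of $\Phi$ lies in $\mathcal X$, and the same holds for the words used at the leaves. Apply Lemma 4 with the row words $p\,x^i[J_1]$ and the column words $x^j[J_2]s$. Since all checks have succeeded, Theorem 8 gives $\operatorname{rank}\Phi\le R$.

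The automata are fixed before $\omega$ is chosen. Over all groups, intervals and possible pairs $p,s$, there are at most $\ell^3|E|^{\lceil\log\ell\rceil}$ matrices $\Phi$. A largest nonzero minor of each has degree at most $R\ell$. A nonzero polynomial of this degree vanishes at a random point with probability at most $R\ell/|\mathbb F|$ [11]. Thus, with probability at least $9/10$, every $\Phi$ has the same rank at $\omega$ as over $K(\xi)$.

Assume this event. After the substitution (7), the matrix $\Phi$ has rank $|Y_0|$, and therefore
$$\Phi_{ii}=\Phi[i,Z_0]\,\Phi[Y_0,Z_0]^{-1}\,\Phi[Y_0,i].\tag{8}$$
We claim that, on the example $(x^i,u^i)$, the call Build$(p,J,s)$ has the value $\hat f_{p\,x^i[J]\,s}[\xi]$. This holds at a leaf by definition. At an internal call, induction gives $\mathbf a=\Phi[i,Z_0]$ and $\mathbf b=\Phi[Y_0,i]$, so the claim follows from (8).

The root therefore has the value $\hat f_{x^i}[\xi]$. At $\tau=0$ this equals $\hat f_{x^i}(u^i)$, which is $f(x^i,u^i)$ by step 3. □

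**Lemma 10** The hypothesis has a description of at most $B\log|E|$ bits, where $B$ is moderate and independent of $E$. If $|E|$ is moderate, the hypothesis can be constructed and evaluated in moderate time.

**Proof:** Each call makes at most $2R$ further calls. So a group has at most $(2R)^{\lceil\log\ell\rceil+1}$ calls. Each stores at most $R^2+|\Sigma|$ automata of $O(|\Sigma|d^2)$ bits. The field and the point $\omega$ take $O(\ell|\Sigma|\log|\mathbb F|)$ bits. This proves the first assertion.

Suppose that $|E|$ is moderate. Then so are $|\mathcal X|\le(\ell|E|)^{O(\log\ell)}$ and $|\mathbb F|$. To compute $W$, start with the empty word. For $j=1,\dots,m$, extend the words chosen for length $j-1$ by one letter in all ways, and keep a subset whose matrices form a basis of the span of these extensions. By induction, they span $\hat\mu(\Sigma^j)$. At most $O(d^2|\mathcal X|)$ words are kept for each length. Finally, add their factors and all letters.

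Thus $|W|$ is moderate, and so is the number of test words, which is at most $|W|^{bh+2}$. The remaining work is polynomial in these quantities and in the number of calls.

For the evaluation, consider a subtree with $t$ calls. Use the product of the determinants of all matrices $\Phi[Y_0,Z_0]$ in that subtree as a denominator for its value. By induction and Cramer's rule, both this denominator and the numerator are polynomials in $\tau$ of degree at most $tR\ell$. All arithmetic therefore takes moderate time. □

## 5. Constructing a PAC Hypothesis

### 5.1 From Consistency to Small Error

**Theorem 11** Let $L_t$ be the parity language of a marked linear grammar with at most $n$ nonterminals. In particular, $L_t$ may be the language of any unambiguous such grammar. Given $n$ and $\ell$, it is PAC learnable with membership queries under every distribution on words of length at most $\ell$, in time
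$$(n\ell|\Sigma|)^{2^{O(\sqrt{\log\ell})}}\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$

**Proof:** Take $B\ge1$ from Lemma 10. Draw a sample $E$ of size $\lceil CB^2\rceil$, for a sufficiently large absolute constant $C$, and run Algorithm 1 on its groups. This takes moderate time.

A fixed hypothesis of error greater than $1/4$ is consistent with $E$ with probability at most $(3/4)^{|E|}$. The probability that some such hypothesis of at most $B\log|E|$ bits is consistent is therefore at most
$$2^{B\log|E|+1}(3/4)^{|E|}\le1/10.$$
By Lemma 9, the output has error at most $1/4$ with probability at least $4/5$. This holds under every distribution, so boosting completes the proof. □

### 5.2 The Marker and Unambiguity

The examples need not carry the marker. For a linear grammar $G$, let $G^\#$ be obtained by replacing every rule $A\to a$ by $A\to aF$, where $F$ is new, adding $F\to\#$, and splitting the rules $A\to aBb$. A *marked query* is a membership query for $L(G^\#)$. It specifies one position of a word, whereas a structural query [9] specifies the whole shape of the derivation.

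**Corollary 12** The language of every unambiguous linear grammar $G$ is PAC learnable from ordinary examples and marked queries. The time bound is that of Theorem 11, with $n$ a bound on the size of $G$.

**Proof:** The grammar $G^\#$ is unambiguous and has $O(n)$ nonterminals. Insert $\#$ at a uniformly random position of each example, and label the resulting word by a marked query. Learn $L(G^\#)$ under this distribution with error $\varepsilon/(\ell+1)$.

Accept a word $w$ if the hypothesis accepts some marking of $w$. An error on $w$ implies an error on one of its at most $\ell+1$ markings. So the error is at most $\varepsilon$. □

Unambiguity is unlikely to be dispensable. The following reduction uses the standard method of repeating the input and neutralizing inconsistent queries [1], [8].

**Theorem 13** Suppose that the bound of Theorem 11 holds for the languages $L(G)$ of marked linear grammars with at most two derivations per word. Then branching programs of polynomial size on $k$ bits are PAC learnable with membership queries in time $2^{k^{o(1)}}$, for constant $\varepsilon$ and $\delta$.

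**Proof:** With a polynomial increase in size, assume that the program has $t$ layers and that each layer tests one specified input bit. Consider words $x\#u^{\mathrm{rev}}$, where $x=x^{(1)}\cdots x^{(t)}$ and $u=u^{(1)}\cdots u^{(t)}$ consist of blocks of $k$ bits.

- Let $L_1$ contain the words for which $x=u$ and the program accepts when layer $j$ takes its bit from $x^{(j)}$.
- Let $L_2$ contain the words for which $x^{(j+1)}\ne u^{(j)}$ for some $j<t$.

Each language is recognized by a deterministic scan of the two tapes with polynomially many states. Hence $L_1\cup L_2$ has a marked grammar of polynomial size with at most two derivations per word.

We can answer a membership query as follows. A word of the wrong form is negative. A word in $L_2$ is positive. Any other word with $x\ne u$ is negative. In the remaining case all blocks are equal, and one query to the program gives the answer.

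Finally, map an example $v$ for the program to $v^t\#(v^t)^{\mathrm{rev}}$, which has the same label. A learner for $L_1\cup L_2$ then learns the program in time $k^{2^{O(\sqrt{\log k})}}=2^{k^{o(1)}}$. □

Such a learner, run under the uniform distribution, distinguishes the program from a random function. Since $\mathrm{NC}^1$ has branching programs of polynomial size, it would break every pseudorandom function family in $\mathrm{NC}^1$ of security $2^{k^{\Omega(1)}}$.

## 6. Conclusions

Unambiguous linear languages with a center marker are learnable under every distribution in time $2^{\ell^{o(1)}}$ for grammars of polynomial size, although a query need not isolate a nonterminal or an order of generation. The reason is Theorem 8: automata which agree with the target on a few concatenations of their own basis words inherit a low rank structure from it, whether or not they are correct elsewhere.

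Two questions remain open. The first is whether the time can be made quasi-polynomial or polynomial. A version of Lemma 6 with the bound $r\cdot\mathrm{poly}(D)$ for $k=2$ would give quasi-polynomial time by the same proof on a binary tree. The second is whether the marker can be removed from the queries. Without it, fixing the left part of a word no longer leaves a small one-tape automaton, so Lemma 4 does not apply.
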